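# A SHORT PROOF OF THE BRØNDSTED–ROCKAFELLAR THEOREM FOR VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorem of Stamate [12, Theorem 2.3]. It is a Brøndsted–Rockafellar theorem for the weak Pareto $\varepsilon$-subdifferential of a proper, convex, lower semicontinuous function on a Banach space, with values in a locally convex space ordered by a closed, convex, pointed cone with nonempty interior. The proof consists of one telescoping sum and one application of the Hahn–Banach theorem, and it quotes no variational principle, sum rule or scalarization theorem. It also allows lower semicontinuity to be weakened to closedness of the epigraph. The last assertion of the theorem is false as printed in [12], because the centre of a norm is omitted; we prove it with the centre restored. The first section fixes the notation, and the second contains the proof and a density corollary.

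**1. Preliminaries.** Throughout, $X$ is a real Banach space and $Z\neq\{0\}$ is a real Hausdorff locally convex space. The space $Z$ is ordered by a closed, convex, pointed cone $Z_+$ with nonempty interior, so $z\le z'$ means $z'-z\in Z_+$. We write $Z_+^*$ for the continuous linear functionals that are nonnegative on $Z_+$, and $\mathcal L(X,Z)$ for the continuous linear operators. If $\varepsilon\in\operatorname{Int}Z_+$, then $\varepsilon\ne0$, and hence $-\varepsilon\notin Z_+$.

For $f:X\to Z\cup\{+\infty\}$ put
$$\operatorname{dom}f=\{x\mid f(x)\in Z\},\qquad \operatorname{epi}f=\{(x,z)\in X\times Z\mid f(x)\le z\}.$$
The function $f$ is proper if $\operatorname{dom}f\neq\emptyset$, and it is convex exactly when $\operatorname{epi}f$ is convex. For $z^*\in Z_+^*$, we set $z^*\circ f=+\infty$ outside $\operatorname{dom}f$. The symbol $\partial$ denotes the usual subdifferential of a real convex function.

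The following notions are those used in [12].

**Definition 1.1.**

1. The function $f$ is *lower semicontinuous* at $x\in\operatorname{dom}f$ if, for every neighbourhood $V$ of $f(x)$, its values near $x$ lie in $(V+Z_+)\cup\{+\infty\}$. It is lower semicontinuous at $x\notin\operatorname{dom}f$ if, for every $b\in Z$, we have $f\ge b$ near $x$.
2. For $u\in\operatorname{dom}f$ and $\varepsilon\in Z_+$, the *weak Pareto $\varepsilon$-subdifferential* $w\partial^\varepsilon_{\not>}f(u)$ is the set of $T\in\mathcal L(X,Z)$ such that
$$f(x)-f(u)-T(x-u)+\varepsilon\notin-\operatorname{Int}Z_+,\qquad\forall x\in\operatorname{dom}f.$$
For $\varepsilon=0$ we write $w\partial_{\not>}f(u)$.

**Remark 1.1.** A lower semicontinuous $f$ has a closed epigraph. Indeed, fix $\varepsilon\in\operatorname{Int}Z_+$ and let a net $(x_i,z_i)$ in $\operatorname{epi}f$ converge to $(x,z)$. If $f(x)=+\infty$, then eventually $z_i\ge z+\varepsilon$, which gives $-\varepsilon\in Z_+$, a contradiction. So $f(x)\in Z$. For $\delta>0$, the neighbourhood $V=f(x)-\delta\varepsilon+Z_+$ gives $z_i\ge f(x)-\delta\varepsilon$ eventually. Passing to the limit and then letting $\delta\to0$, we get $z\ge f(x)$.

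For a fixed $\varepsilon\in\operatorname{Int}Z_+$ we shall use the Gerstewitz functional [5],
$$\sigma(z)=\inf\{t\in\mathbb R\mid z\le t\varepsilon\}.$$
Its properties are standard, and we include their verification.

**Proposition 1.1.** *The functional $\sigma$ is finite, increasing and sublinear. For $z\in Z$ and $t\in\mathbb R$,*
$$\sigma(z+t\varepsilon)=\sigma(z)+t,\qquad \sigma(z)\le t\iff z\le t\varepsilon,\qquad \sigma(z)<0\iff z\in-\operatorname{Int}Z_+ .$$

**Proof.** The set $\{t\mid z\le t\varepsilon\}$ is closed and stable under increasing $t$. It is nonempty because $\varepsilon$ is an interior point of $Z_+$. It is not all of $\mathbb R$, since otherwise $-\varepsilon=\lim_{t\to-\infty}(t\varepsilon-z)/|t|$ would lie in $Z_+$. So it equals $[\sigma(z),+\infty)$ with $\sigma(z)$ finite. This gives the first equivalence, monotonicity and the translation formula. Sublinearity follows by adding and scaling the inequalities $z\le\sigma(z)\varepsilon$. Finally, $z\in-\operatorname{Int}Z_+$ if and only if $z\le-\delta\varepsilon$ for some $\delta>0$. $\square$

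The only result quoted in the proof of the theorem is the Hahn–Banach theorem in its algebraic form: *every real sublinear functional on a real vector space majorizes a linear functional.*

**2. $\varepsilon$-subdifferentials via a proximal iteration.** For real functions, the theorem below is due to Brøndsted and Rockafellar [1]. It is now usually deduced from Ekeland's principle [4] and a sum rule, as in [11, Section 2]. For vector functions, Henkel [7] obtained a related density result, and Tammer [13] used the functional $\sigma$ to derive a vector variational principle.

We know two routes to the vector theorem. The proof in [12] quotes the vector variational principle of Göpfert, Tammer and Zălinescu [6], and then separates an epigraph from an auxiliary cone. Alternatively, one can scalarize the hypothesis by a separation argument (see, for example, [9]) and quote the real theorem. Written out, this second route needs Ekeland's principle and two separations, one of them inside the sum rule.

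We keep the general plan of [12], which is to locate the point first and the functionals afterwards, and we shorten both parts.

The usual construction of an Ekeland point nearly minimizes a function over a nested family of sets, and must then show that the limit is minimal for the associated order (see [2, Section 2.4]). We instead nearly minimize, over the whole space, the function plus a multiple of the distance to the previous point. The required inequality is then simply the limit of the inequalities defining the sequence. A single exact step of this kind is Hiriart-Urruty's finite-dimensional argument [8]. Domínguez Corella and Villegas-Acuña [3] also use one exact proximal step, assuming that it exists. Iterating inexact steps removes that assumption. The device is elementary, and we claim no priority for it.

For the functionals we use the classical infimum construction behind the Mazur–Orlicz theorem [10]. It produces the scalarizing functional and the subgradient together, already normalized.

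**Theorem 2.1.** *Let $X$ and $Z$ be as in Section 1. Let $f:X\to Z\cup\{+\infty\}$ be proper and convex, and suppose that it is lower semicontinuous or, more generally, has a closed epigraph. Let $u\in\operatorname{dom}f$, $\varepsilon\in\operatorname{Int}Z_+$ and $T\in w\partial^\varepsilon_{\not>}f(u)$. Then for every $\lambda>0$ there are $u_\lambda\in\operatorname{dom}f$, $T'\in\mathcal L(X,Z)$ and $z^*\in Z_+^*\setminus\{0\}$ such that*
$$\|u-u_\lambda\|\le\lambda,\qquad z^*\circ T'\in\partial(z^*\circ f)(u_\lambda),\qquad \|z^*\circ(T-T')\|\le\frac{z^*(\varepsilon)}{\lambda},$$
*and*
$$T\in w\partial_{\not>}\Big(f+\frac{\varepsilon}{\lambda}\|\cdot-u_\lambda\|\Big)(u_\lambda).\tag{1}$$

**Proof.** For $x\in\operatorname{dom}f$ put
$$g(x)=f(x)-f(u)-T(x-u)+\varepsilon,\qquad \varphi(x)=\sigma(g(x)),$$
and let $\varphi=+\infty$ elsewhere. Then $\varphi(u)=1$, and the hypothesis on $T$ says that $\varphi\ge0$. The function $\varphi$ is lower semicontinuous, since $\{\varphi\le t\}$ is the preimage of the closed set $\operatorname{epi}f$ under the continuous map $x\mapsto\big(x,\,f(u)+T(x-u)+(t-1)\varepsilon\big)$.

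*The point.* Starting from $x_0=u$, choose $x_n$ so that
$$\varphi(x_n)+\frac{\|x_n-x_{n-1}\|}{\lambda}\le\min\Big\{\varphi(x_{n-1}),\ \inf_{x\in X}\Big(\varphi(x)+\frac{\|x-x_{n-1}\|}{\lambda}\Big)+\frac1n\Big\}.$$
This is possible: take $x_n=x_{n-1}$ if the first bound is the smaller one, and use the definition of the infimum otherwise.

The first bound telescopes to $\sum_n\|x_n-x_{n-1}\|\le\lambda\varphi(u)=\lambda$. Hence $x_n$ converges to a point $u_\lambda$ with $\|u-u_\lambda\|\le\lambda$. Letting $n\to\infty$ in the second bound gives
$$\varphi(u_\lambda)\le\liminf_n\varphi(x_n)\le\varphi(x)+\frac{\|x-u_\lambda\|}{\lambda},\qquad\forall x\in X.$$
In particular $u_\lambda\in\operatorname{dom}f$, and by subadditivity of $\sigma$,
$$\sigma\big(g(x)-g(u_\lambda)\big)+\frac{\|x-u_\lambda\|}{\lambda}\ge0,\qquad\forall x\in\operatorname{dom}f.\tag{2}$$
Since $g(x)-g(u_\lambda)=f(x)-f(u_\lambda)-T(x-u_\lambda)$, Proposition 1.1 shows that (2) is exactly (1).

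*The functionals.* By (2) and the monotonicity of $\sigma$, the sublinear functional $p(h,z)=\|h\|/\lambda+\sigma(z)$ is nonnegative on the convex cone
$$K=\mathbb R_+\big(\operatorname{epi}g-(u_\lambda,g(u_\lambda))\big)\subset X\times Z.$$
Put $q(w)=\inf_{c\in K}p(w+c)$. This is finite, because $p(w+c)\ge p(c)-p(-w)\ge-p(-w)$. It is sublinear, because $K$ is a convex cone. Moreover $q\le p$, and $q\le0$ on $-K$. By the Hahn–Banach theorem, $q$ majorizes a linear functional, which we write as $L(h,z)=z^*(z)-x^*(h)$. Thus $L\le p$ everywhere and $L\ge0$ on $K$.

From $L\le p$ we get $\|x^*\|\le1/\lambda$ and $z^*\le\sigma$. The latter gives $z^*(\varepsilon)=1$ (test it at $\pm\varepsilon$) and $z^*\le0$ on $-Z_+$. It also gives $z^*\le1$ on the neighbourhood $\varepsilon-Z_+$ of $0$, so $z^*$ is continuous. Hence $z^*\in Z_+^*\setminus\{0\}$. From $L\ge0$ on $K$ we get
$$z^*\big(f(x)-f(u_\lambda)\big)\ge(z^*\circ T+x^*)(x-u_\lambda),\qquad\forall x\in\operatorname{dom}f.$$
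Define $T'h=Th+x^*(h)\varepsilon$. Then $z^*\circ T'=z^*\circ T+x^*$ belongs to $\partial(z^*\circ f)(u_\lambda)$, and $\|z^*\circ(T-T')\|=\|x^*\|\le z^*(\varepsilon)/\lambda$. $\square$

**Remark 2.1.** In [12], assertion (1) is printed with $\|\cdot\|$ in place of $\|\cdot-u_\lambda\|$, and in that form it is false. Take $X=Z=\mathbb R$, $f=0$, $T=0$, $u=2$ and $\varepsilon=\lambda=1$. Every admissible $u_\lambda$ lies in $[1,3]$, where the subdifferential of $|\cdot|$ is $\{1\}$ and does not contain $T$. The cone used in the proof in [12] has its vertex over $u_\lambda$, so (1) is the statement to which that argument leads. The other conclusions of Theorem 2.1 are those of [12], unchanged.

**Remark 2.2.** Closedness of the epigraph is strictly weaker than lower semicontinuity. Order $\mathbb R^2$ coordinatewise, and let $f(x)=(x,1/x)$ for $x>0$ and $f(x)=+\infty$ for $x\le0$. This function is convex and has a closed epigraph, but neither $f$ nor its first coordinate is lower semicontinuous at $0$. So under the weaker hypothesis the real theorem need not apply to a given $z^*\circ f$.

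In [12] the theorem is followed by a density result, for which $Z_+$ is assumed normal and $Z$ order complete. Neither assumption is needed.

**Corollary 2.1.** *Let $X$, $Z$ and $f$ be as in Theorem 2.1. Then $\{x\in\operatorname{dom}f\mid w\partial_{\not>}f(x)\ne\emptyset\}$ is dense in $\operatorname{dom}f$.*

**Proof.** Fix $u\in\operatorname{dom}f$ and $\varepsilon\in\operatorname{Int}Z_+$. Strictly separating $(u,f(u)-\varepsilon)$ from the closed convex set $\operatorname{epi}f$, we obtain $a^*\in X^*$ and $b^*\in Z^*$ with
$$b^*(z-f(u)+\varepsilon)>a^*(x-u),\qquad\forall(x,z)\in\operatorname{epi}f.$$
Taking $x=u$ shows that $b^*\in Z_+^*$ and $b^*(\varepsilon)>0$. Therefore $T=a^*(\cdot)\,\varepsilon/b^*(\varepsilon)$ belongs to $w\partial^\varepsilon_{\not>}f(u)$. For any $\lambda>0$, Theorem 2.1 now provides $u_\lambda$, $T'$ and $z^*$. A nonzero element of $Z_+^*$ is strictly negative on $-\operatorname{Int}Z_+$, so $z^*\circ T'\in\partial(z^*\circ f)(u_\lambda)$ implies $T'\in w\partial_{\not>}f(u_\lambda)$. Since $\|u-u_\lambda\|\le\lambda$ and $\lambda$ is arbitrary, the set is dense. $\square$
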